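# Weighted Likelihood Policy Search with Asymptotically Constant Weights: A Short Proof

Claude

*Autonomous unpublished manuscript*

## Abstract

Weighted likelihood policy search (WLPS) fits a policy to a single trajectory, weighting each action by its discounted return. Ueno, Hayashi, Washio and Kawahara justified the method by a theorem stating that it leads to the same solution as expectation-maximization policy search (EMPS) when the trajectory is long and the discount factor tends to one. In this paper, we derive that theorem from one observation: after normalization, the weights of both methods converge to the same constant. The proof needs no mixing condition, no uniform law of large numbers, and no consistency theory at a fixed discount factor. We also give a short derivation of the accompanying model selection criterion.

## 1 Introduction

Many policy search methods in reinforcement learning improve a policy by reward-weighted maximum likelihood [2, 3]. EMPS defines its update through an expectation over trajectories, whereas WLPS [1] uses one sampled trajectory. The main theorem of [1], its Theorem 1, connects the two.

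The proof in [1] passes through an intermediate problem. For each discount factor $\beta$, it assumes that a population equation has a well-separated root and shows that WLPS estimates this root consistently. It then compares the population equation with the derivative of the EMPS objective. Both lemmas assume geometric uniform mixing. In this paper, we remove the intermediate problem. Our contributions are the following.

1. We prove the theorem from one averaging lemma and two inequalities, using four of the seven original assumptions. We also allow the sample size and $\beta$ to move simultaneously.
2. The phrase "the same solution" is informal in [1]. We prove it for the equations, their roots, the resulting policies, and the fixed-point conditions. Only the last of these uses mixing. Two examples show that the reading "every root converges as a parameter vector" is false, even under all seven assumptions.

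Section 2 describes the two methods, and Section 3 contains the proof. Section 4 treats model selection. Section 5 gives the two examples.

**Related Works** We know of no proof of the theorem other than that of [1]. Our comparison is with the argument in its main text, since we have not seen the supporting material in which its lemmas are proved. Our tools are classical. Bounding a criterion on a small ball by a single function is Wald's device [4]. The square-root bound on the logarithm is standard in Hellinger consistency proofs [5], and the passage from ordinary to discounted averages is due to Frobenius [6]. Section 3.3 follows the idea of Baxter and Bartlett [7, Theorem 2]. Section 4 follows the sandwich argument of Schwarz [8]; see [9] for sharper Laplace approximations.

Consistency of weighted likelihood estimators in a statistical setting is studied in [10]. Convergence of repeated exact updates without a parametric restriction, which is a different question, is treated in [11, 12].

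## 2 Preliminary: EMPS and WLPS

Let $\pi_\theta(u|x)$, $\theta\in\Theta\subseteq\mathbb R^m$, be a policy for a Markov decision process. Fix the current parameter $\theta'$, and let $z_i=(x_i,u_i)$ be the state-action chain it generates from an arbitrary initial state or distribution. The following conditions are implied by Assumptions 1, 2, 3 and 5 of [1].

**Assumption 1.** *The chain is aperiodic and Harris recurrent, with stationary distribution $\nu(\mathrm dx,\mathrm du)=\mu(\mathrm dx)\pi_{\theta'}(u|x)\mathrm du$.*

**Assumption 2.** *The reward satisfies $0<r\le M$.*

**Assumption 3.** *The score $\psi_\theta:=\partial_\theta\ln\pi_\theta$ is continuous in $\theta$.*

**Assumption 4.** *The score satisfies $|\psi_\theta|\le M$.*

As usual, conditions on derivatives are understood to hold on a set containing $\Theta$ that is open, or convex with nonempty interior. Write $\nu f:=\int f\,\mathrm d\nu$ and $\eta:=\nu r>0$, and let $\mathbb E_\nu$ denote expectation for the stationary chain.

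We use Assumption 1 only through the two textbook ergodic theorems [13, Theorems 13.3.3 and 17.1.7]. For any initial distribution and any $\nu$-integrable $f$,

$$d_i:=\sup_A|P(z_i\in A)-\nu(A)|\to0,\qquad \bar f_n:=\frac1n\sum_{i=1}^nf(z_i)\to\nu f\quad\text{a.s.}\tag{1}$$

Let $R_n:=\frac1n\sum_{i=1}^n r(z_i)$, $Q_i^\beta:=\sum_{j=i}^n\beta^{j-i}r(z_j)$ and $w_i:=(1-\beta)Q_i^\beta$. Define two weighted averages,

$$\Lambda^{\rm E}f:=\mathbb E\big[R_n\bar f_n\big],\qquad \Lambda^{\rm W}f:=\frac1n\sum_{i=1}^nw_if(z_i).$$

Put $\ell_\theta:=\ln(\pi_\theta/\pi_{\theta'})$. EMPS ($\Lambda=\Lambda^{\rm E}$) and WLPS ($\Lambda=\Lambda^{\rm W}$) both

$$\text{maximize }\ \Lambda\ell_\theta\quad\text{by solving}\quad\Lambda\psi_\theta=0.\tag{2}$$

These objectives differ from those of [1] only by positive factors and additive terms that do not depend on $\theta$. The equations are Eqs. (4) and (7) of [1], multiplied by $1/n$ and $(1-\beta)/n$, respectively.

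## 3 Proposed proof: constant weights

We first show that $\Lambda^{\rm E}$ and $\Lambda^{\rm W}$ have the same limit (Lemma 1). The theorem then follows because both averages preserve inequalities.

### 3.1 Limit of the weights

Limits are taken along any sequence of pairs $(n,\beta)$ with

$$\beta\to1^-,\qquad n(1-\beta)\to\infty.\tag{3}$$

This covers the order of limits in [1]. Indeed, a nonnegative quantity that vanishes along every such sequence also vanishes under $\lim_{\beta\to1^-}\limsup_{n\to\infty}$.

**Lemma 1.** *Under Assumptions 1 and 2, let $f$ satisfy $\sup_x\int f(x,u)^2\pi_{\theta'}(u|x)\mathrm du<\infty$. Then $\Lambda^{\rm E}f\to\eta\,\nu f$, and $\Lambda^{\rm W}f\to\eta\,\nu f$ in $L^1$.*

*Proof.* The averages $\bar f_n$ are bounded in $L^2$, so (1) gives $\bar f_n\to\nu f$ in $L^1$. Since $R_n\to\eta$ a.s. and boundedly, $\Lambda^{\rm E}f\to\eta\,\nu f$.

Let $v_i:=(1-\beta)\sum_{k\ge0}\beta^kr(z_{i+k})$, so that $0\le v_i-w_i\le M\beta^{n-i+1}$. Summation by parts gives

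$$v_1=\sum_{k\ge1}(1-\beta)^2k\beta^{k-1}R_k .$$

The coefficients sum to one and each tends to zero as $\beta\to1^-$. Hence $v_1\to\eta$ a.s., and $\mathbb E_\nu(v_1-\eta)^2\to0$ by bounded convergence. Since $w_i,v_i,\eta\in[0,M]$, the Markov property gives

$$\frac1n\sum_{i=1}^n\mathbb E(w_i-\eta)^2\le\mathbb E_\nu(v_1-\eta)^2+\frac{M^2}n\sum_{i=1}^nd_i+\frac{2M^2}{n(1-\beta)}\to0 .$$

By the Cauchy–Schwarz inequality, $\mathbb E|\Lambda^{\rm W}f-\eta\bar f_n|\to0$. $\square$

### 3.2 Convergence to the same solution

We compare policies by the Hellinger distance $H$, where

$$H(\theta,t)^2:=\iint\Big(\sqrt{\pi_\theta(u|x)}-\sqrt{\pi_t(u|x)}\Big)^2\mathrm du\,\mu(\mathrm dx).$$

**Definition 1.** *A statement holds* eventually *if it holds with probability tending to one. For EMPS, this means for all large $n$. A sequence of updates is* tight *if, for each $\epsilon>0$, some compact subset of $\Theta$ contains each sufficiently late update with probability at least $1-\epsilon$.*

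Tightness is automatic for compact $\Theta$. For open or closed $\Theta$, it holds whenever the updates converge in $\Theta$ at all.

**Theorem 1.** *Under Assumptions 1–4, WLPS and EMPS agree in the limit (3) in the following senses.*

*(i) Equations. For every $\theta$, both $\Lambda^{\rm W}\psi_\theta$ and $\Lambda^{\rm E}\psi_\theta$ converge to $\eta\,\nu\psi_\theta$.*

*(ii) Roots. Every $\theta$ with $\nu\psi_\theta\ne0$ has a neighborhood that eventually contains no root of either equation in (2).*

*(iii) Policies. Every $\theta$ with $H(\theta,\theta')>0$ has a neighborhood that eventually contains no maximizer of either objective in (2).*

*Consequently, let $\hat\theta$ and $\tilde\theta$ be tight WLPS and EMPS updates. If they are roots, both approach the set $\{\theta:\nu\psi_\theta=0\}$. If they are maximizers, both approach the set $\{\theta:H(\theta,\theta')=0\}$, and $H(\hat\theta,\tilde\theta)\to0$. In either case, if the set is a single point, both updates converge to it. All convergence is in probability.*

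*Proof.* Part (i) is Lemma 1 applied to the coordinates of $\psi_\theta$. For the other parts, let $\Lambda$ be either average and let $B:=\{t\in\Theta:|t-\theta|<\epsilon\}$.

(ii) Put $a:=\nu\psi_\theta$ and $f:=\inf_{t\in B}a^\top\psi_t$. This function is bounded, and it is measurable by continuity in $t$. As $\epsilon\to0$, bounded convergence gives $\nu f\to|a|^2$. Fix $\epsilon$ with $\nu f>0$. By Lemma 1, eventually

$$a^\top\Lambda\psi_t\ge\Lambda f>0\qquad\text{for all }t\in B.$$

(iii) For small $\epsilon$, the mean value theorem gives

$$|\ell_t-\ell_\theta|\le M|t-\theta|\qquad(t\in B).\tag{4}$$

Since $\ln y\le2(\sqrt y-1)$, we have $\ell_t\le f:=2\big(\sqrt{\pi_\theta/\pi_{\theta'}}-1\big)+M\epsilon$ on $B$. Lemma 1 applies to $f$ because $\int\pi_\theta\,\mathrm du=1$. Moreover, $\nu f=M\epsilon-H(\theta,\theta')^2$ is negative for small $\epsilon$. Hence eventually

$$\Lambda\ell_t\le\Lambda f<0=\Lambda\ell_{\theta'}\qquad\text{for all }t\in B.$$

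For the consequences, take a compact $C\subseteq\Theta$ and $\delta>0$. The points of $C$ at distance at least $\delta$ from the relevant set are covered by finitely many of these neighborhoods, so the updates eventually avoid them. Tightness gives the claim. By (4), $H(\cdot,\theta')$ is continuous, so the same argument applies to $\{\theta\in C:H(\theta,\theta')\ge\delta\}$. For maximizers, this gives $H(\hat\theta,\tilde\theta)\le H(\hat\theta,\theta')+H(\tilde\theta,\theta')\to0$. $\square$

### 3.3 Agreement of the fixed-point conditions

The proof also identifies the common limit of one update: it is the current policy, so both methods take vanishing steps. One may therefore read "the same solution" as a statement about where the iterations stop. The parameter $\theta'$ solves its own update equation when $\Lambda\psi_{\theta'}=0$. We show that these two conditions agree on the finer scale as well. Here we use Assumption 4 of [1], geometric uniform mixing of the sampled process.

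**Assumption 5.** *There are $D>0$ and $\rho\in(0,1)$ such that $|P(F|G)-P(F)|\le D\rho^k$ for all $i,k\ge1$, $F\in\sigma(z_{i+k},z_{i+k+1},\dots)$ and $G\in\sigma(z_1,\dots,z_i)$ with $P(G)>0$.*

For bounded $f$, put $m_{n,k}(f):=\frac1n\sum_{i\le n-k}f(z_i)r(z_{i+k})$. The blocks $(z_i,\dots,z_{i+k})$ again form a positive Harris chain, so (1) applies to them. For fixed $\beta$, dominated convergence gives, without Assumption 5,

$$\frac1n\sum_{i=1}^nQ_i^\beta f(z_i)=\sum_{k\ge0}\beta^km_{n,k}(f)\to\sum_{k\ge0}\beta^k\,\mathbb E_\nu[f(z_1)r(z_{1+k})]\quad\text{a.s.}\tag{5}$$

**Proposition 1.** *Under Assumptions 1–5, with $c_k:=\mathbb E_\nu[\psi_{\theta'}(z_1)r(z_{1+k})]$,*

$$\lim_{n\to\infty}n\Lambda^{\rm E}\psi_{\theta'}=\sum_{k\ge0}c_k=\lim_{\beta\to1^-}\lim_{n\to\infty}\frac{\Lambda^{\rm W}\psi_{\theta'}}{1-\beta}\quad\text{a.s.}$$

*Proof.* By (4), we may differentiate $\int\pi_\theta\,\mathrm du=1$ under the integral. Thus $\psi_{\theta'}(z_i)$ has mean zero given $x_i$ and the earlier history. Earlier rewards therefore drop out, and

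$$n\Lambda^{\rm E}\psi_{\theta'}=\sum_{k\ge0}\mathbb E\,m_{n,k}(\psi_{\theta'}).$$

Write $r=\int_0^M\mathbf 1\{r>s\}\mathrm ds$. Since the score has mean zero, Assumption 5 gives $|\mathbb E[\psi_{\theta'}(z_i)r(z_{i+k})]|\le M^2D\rho^k$ for $k\ge1$. The same bound holds for $\mathbb E\,m_{n,k}(\psi_{\theta'})$ and for its limit $c_k$. Dominated convergence proves the first equality. Applied to the limit $\sum_k\beta^kc_k$ in (5), it proves the second. $\square$

Proposition 1 is Lemma 4 of [1] at $\theta=\theta'$, up to the positive factor $\eta$. Where $\nu\psi_\theta\neq0$, both sides of that lemma diverge, and Theorem 1(i) is its normalized form.

Consistency at fixed $\beta$ was not needed above. For tight estimators, it follows from the proof of Theorem 1(ii), with (5) in place of Lemma 1, whenever the population equation has a unique root.

## 4 Model selection with the same tools

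Equation (5) also yields the expansion in Theorem 2 of [1]. Fix $\beta$ and a prior density $p$. Omitting the transition factors, which do not depend on $\theta$, put

$$L_n(\theta):=\sum_{i=1}^nQ_i^\beta\ln\pi_\theta(u_i|x_i),\qquad I_n(B):=\int_Be^{L_n(\theta)}p(\theta)\,\mathrm d\theta .$$

The marginal weighted likelihood is $I_n(\Theta)$.

**Theorem 2.** *In addition to Assumptions 1–4, suppose that*

*(a) a maximizer $\hat\theta_n$ of $L_n$ converges in probability to an interior point $\theta^*$ of $\Theta$;*

*(b) $\ln p$ is bounded near $\theta^*$;*

*(c) $K_\theta:=\partial_\theta\psi_\theta$ is uniformly bounded and continuous in $\theta$;*

*(d) $A:=\sum_{k\ge0}\beta^k\mathbb E_\nu[K_{\theta^*}(z_1)r(z_{1+k})]$ is invertible.*

*Then, for every sufficiently small ball $B$ centered at $\theta^*$,*

$$\ln I_n(B)=L_n(\hat\theta_n)-\tfrac m2\ln n+O_p(1).$$

*Hence $\ln I_n(\Theta)$ has this expansion if and only if $I_n(\Theta)/I_n(B)=O_p(1)$.*

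The last condition is the concentration premise that [1] states just before its theorem. Interiority and the lower bound on the prior are left implicit there. A prior vanishing at $\theta^*$ can change the power of $n$.

*Proof.* Put $\omega_B:=\sup_{\theta\in B}\|K_\theta-K_{\theta^*}\|$. By (5) and (1), almost surely

$$\limsup_{n\to\infty}\ \sup_{\theta\in B}\big\|n^{-1}\nabla^2L_n(\theta)-A\big\|\le\frac{M\,\nu\omega_B}{1-\beta}.$$

The right side tends to zero as $B$ shrinks. The Hessian at an interior maximizer is negative semidefinite, so $A$ is too, and by (d) it is negative definite.

Eventually $\hat\theta_n$ lies in the concentric ball of half the radius and $\nabla L_n(\hat\theta_n)=0$. For small $B$, Taylor's formula therefore gives constants $0<b_1<b_2$ such that eventually

$$-b_2n|\theta-\hat\theta_n|^2\le L_n(\theta)-L_n(\hat\theta_n)\le-b_1n|\theta-\hat\theta_n|^2\qquad(\theta\in B).$$

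Exponentiate and integrate against $p$ over $B$. By (b), both outer integrals lie between positive constant multiples of $n^{-m/2}$. $\square$

## 5 Discussion

We have shown that WLPS and EMPS agree because both reduce, in the limit, to ordinary maximum likelihood under the current policy. Parts (i)–(iii) of Theorem 1 add no hypothesis to those of [1]. Passing from them to a limiting parameter requires that the updates do not escape and that the limit is unique.

Neither proviso follows from the assumptions we dropped. Assumptions 6 and 7 of [1] require a well-separated root of the population equation at fixed $\beta$. We read the supremum printed in Assumption 7 as an infimum, which is the stronger condition. Both examples below have a single state, hence independent samples, and satisfy all seven assumptions.

### 5.1 Roots can escape

Let $u\in[0,1]$, $r\equiv1$ and $\Theta=(0,\infty)$. Let $e_k(u)=\pm1$ encode the $k$-th binary digit of $u$, and set

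$$\pi_\theta(u):=\prod_{k\ge1}\big(1+a(\theta-k)e_k(u)\big),\qquad a(t):=\frac1{2(1+e^{-t})}.$$

Under $\pi_\theta$, the digits are independent with means $a(\theta-k)$. The score is smooth in $\theta$ and bounded, and

$$\psi_\theta=\sum_{k\ge1}\frac{a'(\theta-k)\,e_k}{1+a(\theta-k)e_k},\qquad \nu\psi_\theta=\sum_{k\ge1}a'(\theta-k)\frac{a(\theta'-k)-a(\theta-k)}{1-a(\theta-k)^2}.$$

Every term of the second sum has the sign of $\theta'-\theta$. The term $k=\lceil\theta\rceil$ is bounded away from zero on $|\theta-\theta'|\ge\epsilon$. Thus $\theta'$ is a well-separated population root for every $\beta$.

Now fix $n$. Almost surely, there are arbitrarily long and distant runs of indices $k$ on which all $n$ sampled actions have digit $+1$, and similar runs with digit $-1$. When $\theta$ is the center of a long enough run, every $\psi_\theta(u_i)$ has the sign of that run. By continuity, the WLPS equation has arbitrarily large roots. An unrestricted choice of root therefore need not converge.

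### 5.2 Policies can converge while parameters do not

Let $\theta=(s,t)\in[-2,2]\times[0,\infty)$. The action consists of two independent bits, with log-odds

$$\lambda(s,t):=e^{-1/t}\big(s-\sin(1/t)\big)\qquad\text{and}\qquad t,$$

where $\lambda(s,0):=0$. The reward is one plus the second bit. The policy is smooth and its score is bounded.

At fixed $\beta$, the population objective weights an action by $(1-\beta)r+\beta\eta$. This preserves the first log-odds $\lambda':=\lambda(\theta')$ and raises the second from $t'$ to some $t_\beta>t'$. With $\sigma$ the logistic function, the population equation is

$$\big(\sigma(\lambda')-\sigma(\lambda)\big)\nabla\lambda+\big(0,\ \sigma(t_\beta)-\sigma(t)\big)=0 .$$

There is no root at $t=0$, where $\nabla\lambda=0$. For $t>0$, the equation says that $\lambda=\lambda'$ and $t=t_\beta$. The range of $\lambda(\cdot,t)$ grows with $t$, since $\partial_t\lambda$ is positive at $s=2$ and negative at $s=-2$. So there is exactly one root, and it is the global maximizer. It is well separated, because the second coordinate of the left side tends to $\sigma(t_\beta)-1<0$ as $t\to\infty$, uniformly in $s$.

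For $\theta'=(0,0)$, this root is

$$\big(\sin(1/t_\beta),\ t_\beta\big),\qquad t_\beta=\ln\frac{4-\beta}{2+\beta}.$$

It stays bounded but has no limit as $\beta\to1^-$, although its policy converges to $\pi_{\theta'}$. Without identifiability, "the same solution" must therefore refer to the policy, as it does in Theorem 1.

## References

[1] T. Ueno, K. Hayashi, T. Washio, and Y. Kawahara, "Weighted likelihood policy search with model selection," in *Advances in Neural Information Processing Systems 25*, 2012.

[2] P. Dayan and G. Hinton, "Using expectation-maximization for reinforcement learning," *Neural Computation*, vol. 9, pp. 271–278, 1997.

[3] J. Peters and S. Schaal, "Reinforcement learning by reward-weighted regression for operational space control," in *International Conference on Machine Learning*, 2007.

[4] A. Wald, "Note on the consistency of the maximum likelihood estimate," *Annals of Mathematical Statistics*, vol. 20, pp. 595–601, 1949.

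[5] S. van de Geer, "Hellinger-consistency of certain nonparametric maximum likelihood estimators," *Annals of Statistics*, vol. 21, pp. 14–44, 1993.

[6] G. H. Hardy, *Divergent Series*. Oxford University Press, 1949.

[7] J. Baxter and P. L. Bartlett, "Infinite-horizon policy-gradient estimation," *Journal of Artificial Intelligence Research*, vol. 15, pp. 319–350, 2001.

[8] G. Schwarz, "Estimating the dimension of a model," *Annals of Statistics*, vol. 6, pp. 461–464, 1978.

[9] J. W. Miller, "Asymptotic normality, concentration, and coverage of generalized posteriors," *Journal of Machine Learning Research*, vol. 22, 2021.

[10] X. Wang, C. van Eeden, and J. V. Zidek, "Asymptotic properties of maximum weighted likelihood estimators," *Journal of Statistical Planning and Inference*, vol. 119, pp. 37–54, 2004.

[11] M. Štrupl, F. Faccio, D. R. Ashley, R. K. Srivastava, and J. Schmidhuber, "Reward-weighted regression converges to a global optimum," in *AAAI Conference on Artificial Intelligence*, 2022.

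[12] M. Brun and X. A. Sun, "On the convergence of success conditioning for policy optimization," arXiv:2610.03642, 2026.

[13] S. Meyn and R. L. Tweedie, *Markov Chains and Stochastic Stability*, 2nd ed. Cambridge University Press, 2009.
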